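\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Identifying Correlation among $k$ Variables\\ in $\tilde O(k+\eps^{-2})$ Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Given a stream of samples of $k$ variables, we want a $(1\pm\eps)$ estimate of the $\ell_2$ distance between their empirical joint distribution and the product of its marginals. Published algorithms spend at least $\eps^{-2}$ counters on every variable, and the best of them for large $k$ uses $O(k^2\eps^{-2})$ counters in total.

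\noindent We show that the costs of dimension and accuracy add. One pass and $\tilde O(k+\eps^{-2})$ bits suffice for independent samples from any distribution, and also for any data set in random order. Three passes give the same bound in every order. The error is purely multiplicative. We prove that the bound is optimal up to logarithmic factors, even for independent samples and any constant number of passes.
\end{abstract}

\section{Introduction}

A stream presents $N$ tuples from $[n]^k$, where $k,n\ge2$. We view them as the rows of a table with $k$ columns. Let $P$ be their empirical distribution, let $p_1,\dots,p_k$ be its marginals, and put
$$Q=p_1\otimes\dots\otimes p_k,\qquad \Delta=P-Q.$$
The Euclidean norm $\norm\Delta$ is called the \emph{$\ell_2$ difference}. Given $0<\eps,\delta\le1/2$, we must output $\Upsilon\in(1\pm\eps)\norm\Delta^2$ with probability at least $1-\delta$.

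Gu and Zhang \cite{GZ} study this problem for streams of samples. Their main theorem solves the case $k=2$ with $O(\eps^{-4}\log\delta^{-1})$ counters. Other sketches achieve $\eps^{-2}$ and handle more variables, but they all multiply $\eps^{-2}$ by a growing function of $k$. We remove this product.

The algorithm is told only an upper bound $\bar N\ge N$. Throughout, $L=\lceil\log_2(kn\bar N/(\eps\delta))\rceil$, and $\tilde O$ hides a fixed power of $L$. We prove the following.
\begin{enumerate}
\item \textbf{One pass} (Theorem \ref{thm:main}). On independent samples from any distribution, or on any multiset of tuples in uniformly random order, $O(kL^3+\eps^{-2}L^9)$ bits suffice. This count includes the random seeds.
\item \textbf{Any order} (Corollary \ref{cor:three}). With three passes, $O(kL+\eps^{-2}L^7)$ bits suffice on every stream.
\item \textbf{Optimality} (Theorem \ref{thm:lower}). Every $q$-pass algorithm needs $\Omega((k+\eps^{-2})/q)$ bits, even on independent samples.
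\end{enumerate}
The gain over earlier work is in the joint dependence on $k$ and $\eps$. For constant $k$, the sketches of \cite{IM,BCLMO} have better logarithmic factors. We make no claim about a single pass in adversarial order.

\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\nu_i$ & $1-\max_a p_i(a)$\\
$z$ & A reference tuple, with $p_i(z_i)>0$ for every $i$\\
$\mu_i,\ M,\ \alpha$ & $1-p_i(z_i)$, \ $\sum_i\mu_i$, \ $\prod_i(1-\mu_i)$\\
$v_i,\ w_i$ & $p_i$ with its entry at $z_i$ set to zero, and $v_i/(1-\mu_i)$\\
Weight of $x$ & Number of columns in which the cell $x\in[n]^k$ differs from $z$\\
$y_{\le W},\ y_{>W}$ & Restrictions of a tensor $y$ to cells of weight $\le W$ and $>W$\\
$W,\ h,\ K$ & $144L$, \ $600L$, \ $768L$\\
$B$ & $C_0L^6/\eps^2$, for a large absolute constant $C_0$\\
\bottomrule
\end{tabular}
\caption{Notation}
\end{table}

\section{Related Work}

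\subsection{$\ell_2$ Difference}
Indyk and McGregor \cite{IM} introduced the problem. For $k=2$ they obtained $O(\eps^{-2}\log\delta^{-1})$ counters by multiplying the random signs of Alon, Matias and Szegedy \cite{AMS}. Braverman, Chung, Liu, Mitzenmacher and Ostrovsky \cite{BCLMO} extended this to $k$ variables at the cost of a factor $3^k$.

The recursive tensor sketch of Ahle et al.\ \cite{AKK} has dimension $O(k\eps^{-2})$ for constant $\delta$. Li, Woodruff and Yasuda \cite{LWY} point out that it applies to the $\ell_2$ difference. Keeping one such sketch per marginal takes $O(k^2\eps^{-2})$ counters, which is the best published bound for large $k$ that we know. Our map $T$ in Section \ref{sec:alg} is a chain version of their construction. We combine it with the colour coding of Alon, Yuster and Zwick \cite{AYZ}.

\subsection{$\ell_1$ Difference and Random Order}
The $\ell_1$ version is treated in \cite{IM,BO,LWY} by different methods, and we do not address it. Random order is known to save space for quantiles \cite{GM} and frequency moments \cite{BVWY}. Our lower bounds are reductions from the Gap-Hamming theorems of Chakrabarti and Regev \cite{CR}.

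\section{Preliminaries}

We first show that a sufficiently small additive error does no harm.

\begin{lemma}[Gap]\label{lem:gap}
Either $\Delta=0$ or $\norm\Delta\ge1/(4N^2)$.
\end{lemma}
\begin{proof}
For each $i$, arrange $P$ as a matrix whose rows are indexed by coordinate $i$. If all these matrices have rank one, each coordinate is independent of the others, so $P=Q$. Otherwise some $2\times2$ minor is nonzero, and hence at least $N^{-2}$ in absolute value. The same minor of $Q$ vanishes. All entries lie in $[0,1]$, so the two minors differ by at most $4\norm\Delta_\infty$.
\end{proof}

A \emph{family} is a list $u=(u_1,\dots,u_k)$ of vectors in $\R^n$ with $u_i(z_i)=0$. Write
$$\norm u^2=\sum_i\norm{u_i}^2,\qquad F(u)=\bigotimes_i(e_{z_i}+u_i).$$
Then $Q=\alpha F(w)$. Call the reference $z$ \emph{good} if $\mu_i\le3\nu_i$ for all $i$.

\begin{lemma}[Truncation and Stability]\label{lem:stab}
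If $z$ is good, then
\begin{enumerate}
\item[(a)] $\norm Q^2\le e^{-M/3}$;
\item[(b)] $\norm{Q_{>W}}\le(eM/W)^W$;
\item[(c)] $\norm{\alpha F(w+\eta)-Q}\le9\norm\eta$ for every family $\eta$ with $\norm\eta\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\norm{p_i}^2\le1-\nu_i\le e^{-\mu_i/3}$. For (b), a union bound over sets of $W$ columns gives $\norm{Q_{>W}}_1\le M^W/W!$.

For (c), assume $\eta\ne0$ and let $f(\zeta)=\alpha F(w+\zeta\eta)$ for complex $\zeta$. Since
$$\frac{\norm{w_i}}{1+\norm{w_i}^2}\le\min\Big\{\frac12,\frac{\mu_i}{1-\mu_i}\Big\}\le\sqrt{\mu_i},$$
we have
$$\frac{\norm{e_{z_i}+w_i+\zeta\eta_i}^2}{\norm{e_{z_i}+w_i}^2}\le1+2|\zeta|\sqrt{\mu_i}\,\norm{\eta_i}+|\zeta|^2\norm{\eta_i}^2.$$
Multiply over $i$ and use (a) and Cauchy--Schwarz. On the disc $|\zeta|\le1/\norm\eta$ this gives
$$\norm{f(\zeta)}^2\le\exp(-M/3+2\sqrt M+1)\le e^4,$$
so $\norm{f(\zeta)-f(0)}\le e^2+1<9$ there. The Schwarz lemma, applied to the component of $f(\zeta)-f(0)$ along any unit vector, yields $\norm{f(1)-f(0)}\le9\norm\eta$.
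\end{proof}

We need only one property of the order of the stream.

\begin{definition}[Balanced Stream]
A stream is \emph{balanced} if the following holds for every column $i$, every prefix or suffix $I$, and every set $\Sigma$ of the form $\{a\}$ or $[n]\setminus\{a\}$. If $X$ counts the rows in $I$ whose $i$th symbol is in $\Sigma$, and $\bar X=|I|\,p_i(\Sigma)$, then
\begin{equation}\label{eq:bal}
(X-\bar X)^2\le8L(X+\bar X).
\end{equation}
\end{definition}

If $X\ge2\bar X$, then $X+\bar X\le3(X-\bar X)$. This and the symmetric observation show that \eqref{eq:bal} implies
\begin{equation}\label{eq:two}
X\le\max\{2\bar X,\bar X+24L\},\qquad \bar X\le\max\{2X,X+24L\}.
\end{equation}

\begin{lemma}[Samples Are Balanced]\label{lem:bal}
Suppose each column, taken alone, is an exchangeable sequence. Then the stream is balanced with probability at least $1-\delta/4$.
\end{lemma}
\begin{proof}
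Given $p_i$, the count $X$ is hypergeometric with mean $\bar X$. The Chernoff bounds
$$\Pr[X\ge\bar X+s]\le e^{-s^2/(2\bar X+s)},\qquad \Pr[X\le\bar X-s]\le e^{-s^2/(2\bar X)}$$
hold for sampling without replacement \cite{Hoeffding}. So \eqref{eq:bal} fails with probability at most $2e^{-4L}$. There are at most $4knN$ conditions, and $8knNe^{-4L}\le\delta/4$.
\end{proof}

\section{Shared Counter Algorithm}\label{sec:alg}

The plan is \textbf{to let the columns add their data into the same counters}. By Lemma \ref{lem:stab}, either $Q$ is negligible or it lives on cells of weight $O(L)$. In the second case we can sketch $Q$ from one small linear sketch of the whole family $w$.

The difficulty is that $w_i$ contains the factor $1/(1-\mu_i)$. This factor is known only at the end, when column $i$ can no longer be separated from the others. We therefore estimate it as the stream goes by, and apply each revision of the estimate to the rows that are still to come.

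\paragraph{The sketch.}
Let $G$ be the least power of two with $G\ge W^2$, let $m=8G$, and let $U=([k]\times[n])\cup\{\bot\}$. Draw a $W$-wise independent uniform colouring $\kappa:[k]\to[G]$. For each $g\in[G]$, draw sign matrices $A_g\in\{\pm1\}^{m\times m}$ and $A'_g\in\{\pm1\}^{m\times U}$, each with 4-wise independent uniform entries. All these draws are independent. Define a linear map $T:(\R^U)^{\otimes G}\to\R^m$ by $T(b_1\otimes\dots\otimes b_G)=y_G$, where
\begin{equation}\label{eq:chain}
y_0=e_1,\qquad y_g=(A_gy_{g-1})\circ(A'_gb_g),
\end{equation}
and $\circ$ is the entrywise product.

A cell $x$ is \emph{colourful} if the columns in which it differs from $z$ have distinct colours. In that case let $l_g=(i,x_i)$ if one of these columns $i$ has colour $g$, and let $l_g=\bot$ otherwise. Let $\Phi_j$ be the linear map that sends $e_x$ to $\bigotimes_ge_{l_g}$ if $x$ is colourful of weight $j$, and to $0$ otherwise. Put
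$$S_j=T\Phi_j,\qquad \pi_j=\prod_{l=0}^{j-1}\Big(1-\frac lG\Big),\qquad Z(y)=m^{-G}\sum_{j=0}^W\frac{\norm{S_jy}^2}{\pi_j}.$$
For a family $u$, let $u^{(g)}\in\R^U$ be its part in the columns of colour $g$. The linear sketch of $u$ is $H(u)=(A'_gu^{(g)})_{g\in[G]}$, which has $Gm=O(L^4)$ entries. Expanding the right side shows that
$$\sum_{j=0}^G\xi^j\Phi_jF(u)=\bigotimes_{g=1}^G\big(e_\bot+\xi u^{(g)}\big).$$
Thus every $S_jF(u)$ can be computed from $H(u)$: run \eqref{eq:chain} with $b_g=e_\bot+\xi u^{(g)}$ and read off the coefficient of $\xi^j$.

\paragraph{The revisions.}
Let $z_i$ be a most frequent symbol of column $i$ in the first $\min\{h,N\}$ rows. Let $V_i(t)\in\R^n$ count the symbols other than $z_i$ in the first $t$ rows, and let $c_i(t)$ be the sum of its entries. Let $\tau_i$ be the first $t$ with $c_i(t)=h$, or $\infty$ if there is none. The running estimate of $1/(1-\mu_i)$ is
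$$\lambda_i(t)=1\quad(t<\tau_i),\qquad \lambda_i(t)=\frac t{t-c_i(t)}\quad(t\ge\tau_i).$$
The denominator is positive because $z_i$ occurs in the first $h$ rows.

An interval $I=(s,t]$ is \emph{dyadic} if $|I|=t-s$ is a power of two that divides $s$. Call it \emph{admissible} if also $s\ge|I|$ and $N-t\ge|I|$. Let $\mathcal I$ be the set of maximal admissible intervals; this is the usual Whitney decomposition of $(0,N)$. It has two properties that we use.
\begin{enumerate}
\item[(I1)] For a power of two $\ell$, the members of length at least $\ell$ partition $(\ell,\ \ell\lfloor N/\ell\rfloor-\ell]$ if $N\ge3\ell$, and there are none otherwise. Indeed, dyadic subintervals of admissible intervals are admissible, so these members have the same union as the admissible intervals of length $\ell$.
\item[(I2)] A member $(s,t]$ of length $\ell$ has $s=\ell$ or $N-t<3\ell$, since its parent is not admissible. Hence there are at most three members of each length.
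\end{enumerate}
For dyadic $I=(s,t]$ with $s\ge|I|$, and for times $t'\ge t$, define
$$\rho_i^I=\mathbf 1[\tau_i\le2|I|]\,\big(\lambda_i(t)-\lambda_i(s)\big),\qquad R_i^I(t')=\rho_i^I\,\big(V_i(t')-V_i(t)\big).$$
Since $t\ge2|I|$, the number $\rho_i^I$ is known at time $t$, before any row that it multiplies arrives. Our substitute for $w_i$ is
\begin{equation}\label{eq:wt}
\tilde w_i=\frac{V_i(N)}N+\sum_{I=(s,t]\in\mathcal I}\frac{R_i^I(N)}{N-t}.
\end{equation}
Call $I$ \emph{live} at time $t'\ge t$ if $s=|I|$ or $t'-t<3|I|$. Only $O(L)$ intervals are live at once. By (I2), every member of $\mathcal I$ is live from time $t$ to the end. So $N$ need not be known in advance.

\paragraph{The storage.}
At time $\tau_i$, column $i$ receives the next unused \emph{rank} $1,2,\dots$, with ties broken by index. Each column is in one of three states.
\begin{itemize}
\item \textbf{Listed.} This is the initial state. The column has a table with one line for each symbol $a\ne z_i$ seen so far. The line holds entry $a$ of $V_i$ and of every live $R_i^I$.
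\item \textbf{Private.} A column that receives a rank $r\le K$ replaces its table by its own sketch $H(V_i)$. Here $V_i$ is viewed as a family with one nonzero member.
\item \textbf{Shared.} A column of rank $r>K$ becomes shared once its table has more than $h+B/r$ lines. The table is then added into the common sketches $H(\sum_iV_i)$ and $H(\sum_iR_i^I)$ and discarded. These sums range over the shared columns, and there is one for each live $I$.
\end{itemize}
Let $w_i^\circ=\tilde w_i$ for the columns that end up shared, and $w_i^\circ=w_i=V_i(N)/(N-c_i(N))$ for the others. By linearity, the stored data determine $H(w^\circ)$.

\begin{algorithm}[H]
\caption{Approximating $\norm\Delta^2$ (Shared Counter Algorithm)}\label{alg}
Draw $O(\eps^{-2}\log\delta^{-1})$ independent copies of the sketch\;
Store the first $\min\{h,N\}$ rows and choose $z$\;
\For{each row $x$, beginning with the stored rows}{
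  \eIf{$x$ has weight $j\le W$}{add $S_je_x$ to the counters for $S_j(NP)$ in every copy\;}{feed a fingerprint of $x$ to the second moment sketch of \cite{AMS}\;}
  update $c_i$, $V_i$ and the live $R_i^I$, as the state of each column requires\;
  update the ranks, the states and the live intervals\;
}
Let $Q^\circ$ denote $\alpha F(w^\circ)$ if $M\le24L$, and $0$ otherwise\;
$\Upsilon_1\gets$ median of means of $Z(P-Q^\circ)$ over the copies\;
$\Upsilon_2\gets$ the estimate of $\norm{P_{>W}}^2$ from the second moment sketch\;
\Return $\Upsilon_1+\Upsilon_2$ if this is at least $1/(64N^4)$, and $0$ otherwise\;
\end{algorithm}

\subsection{Analysis}

Correctness rests on three facts:
\begin{itemize}
\item the sketch is unbiased and has bounded variance (Lemma \ref{lem:var});
\item sharing column $i$ causes an error of only $\tilde O(\mu_i/N)$ (Lemma \ref{lem:rev});
\item when a table overflows, $\norm\Delta$ is large enough to absorb these errors (Lemmas \ref{lem:int} and \ref{lem:share}).
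\end{itemize}

\begin{lemma}[Mean and Variance]\label{lem:var}
For every fixed tensor $y$, $\E Z(y)=\norm{y_{\le W}}^2$ and $\E Z(y)^2\le11\norm{y_{\le W}}^4$.
\end{lemma}
This is a fourth moment calculation, given in the appendix.

On a balanced stream, \eqref{eq:two} applied to the prefix of length $\tau_i$ gives
\begin{equation}\label{eq:tau}
h/2\le\mu_i\tau_i\le2h\qquad\text{whenever }\tau_i<\infty.
\end{equation}

\begin{lemma}[Revision Error]\label{lem:rev}
On a balanced stream, if $\tau_i<\infty$ and $\mu_i\le1/8$, then $\norm{\tilde w_i-w_i}=O(\mu_iL^2/N)$.
\end{lemma}
\begin{proof}
Drop the index $i$. Put $\lambda=1/(1-\mu)$, $D(t)=V(t)-tv$ and $d(t)=c(t)-\mu t$. The corresponding deviations of the suffix $(t,N]$ are $-D(t)$ and $-d(t)$. Apply \eqref{eq:bal} to the shorter of the prefix and the suffix. For $d$, use $\Sigma=[n]\setminus\{z_i\}$; for $D$, sum over the singletons in this set. With \eqref{eq:two}, this gives
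\begin{equation}\label{eq:dev}
d(t)^2,\ \norm{D(t)}^2\le24L\big(\mu\min\{t,N-t\}+8L\big).
\end{equation}
For $t\ge\tau$, \eqref{eq:two} and \eqref{eq:tau} give $c(t)\le2\mu t\le t/4$, so
\begin{equation}\label{eq:lip}
|\lambda(t)-\lambda|\le2|d(t)|/t.
\end{equation}

Let $\ell_0$ be the power of two with $\ell_0<\tau\le2\ell_0$. Then $h/4\le\mu\ell_0\le2h$, and $\tau\le2|I|$ holds exactly when $|I|\ge\ell_0$. If $N<3\ell_0$, then $\tilde w=v$ and $\mu N\le6h$. The error is then $(\lambda-1)\norm v\le2\mu^2=O(\mu L/N)$.

Otherwise, by (I1), the members of $\mathcal I$ of length at least $\ell_0$ partition $(\ell_0,t^*]$, where $N-t^*<2\ell_0\le t^*$. We have $\lambda(\ell_0)=1$ and
$$\frac{V(N)-V(t)}{N-t}=v-\frac{D(t)}{N-t}.$$
The multiples of $v$ in \eqref{eq:wt} therefore telescope, leaving
\begin{equation}\label{eq:tel}
\tilde w-w=(\lambda(t^*)-\lambda)\,v-\sum_{(s,t]\in\mathcal I,\ t-s\ge\ell_0}\big(\lambda(t)-\lambda(s)\big)\frac{D(t)}{N-t}.
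\end{equation}
Here $t^*\ge\max\{\tau,N/2\}$ and $\mu(N-t^*)\le4h$. By \eqref{eq:dev} and \eqref{eq:lip}, the first term has norm $O(\mu L/N)$.

Consider a term of the sum, with $\ell=t-s$. By (I2), both $s$ and $t$ are within $4\ell$ of an end of the stream. Also $\mu\ell\ge h/4\ge L$. So \eqref{eq:dev} shows that $|d(s)|$, $|d(t)|$ and $\norm{D(t)}$ are all $O(\sqrt{L\mu\ell})$. We claim that
$$|\lambda(t)-\lambda(s)|=O\big(\sqrt{L\mu\ell}/t\big).$$
If $s\ge\tau$, this follows from \eqref{eq:lip} and $s\ge t/2$. If $s<\tau$, then $s=\ell=\ell_0$ and $t=2\ell_0\ge\tau$. In this case \eqref{eq:lip} applies at $t$, while $|\lambda(s)-\lambda|\le2\mu=O(\sqrt{L\mu\ell}/t)$ because $\mu\ell\le2h$. This proves the claim.

The term thus has norm $O\big(L\mu\ell/(t(N-t))\big)$. Both $t$ and $N-t$ are at least $\ell$, and one of them is at least $N/2$, so this is $O(L\mu/N)$. By (I2), the sum in \eqref{eq:tel} has $O(L)$ terms.
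\end{proof}

Next we bound $\norm\Delta$ from below, using the fact that the entries of $P$ are multiples of $1/N$. This step holds for every stream. Let
$$\sigma=\min_{J\subseteq[k],\ |J|\le4L}\ \sum_{j\notin J}\nu_j.$$

\begin{lemma}[Integrality]\label{lem:int}
If some column contains $d$ distinct symbols, then
$$\norm\Delta\ge\frac{\sqrt d}N\,\min\Big\{\frac12,\frac\sigma{4L}\Big\}.$$
\end{lemma}
\begin{proof}
Let $i$ be that column and let $a$ be one of its symbols. Write $P_a,Q_a$ for the restrictions of $P,Q$ to the slice $x_i=a$. Both have total mass $p_i(a)>0$. The $d$ slices are disjoint, so it suffices to prove
$$\norm{P_a-Q_a}_\infty\ge\min\{1/(2N),\ \sigma/(4LN)\}.$$

Assume $\norm{P_a-Q_a}_\infty<1/(2N)$. Then the support $\mathcal A$ of $P_a$ is exactly $\{y:Q_a(y)>1/(2N)\}$, and $1\le|\mathcal A|\le N$. Fix a mode $z_j^*$ of $p_j$ for each $j\ne i$. Replacing $y_j$ by $z_j^*$ cannot decrease $Q_a(y)$, so $\mathcal A$ is closed under such replacements. Hence every $y\in\mathcal A$ has at most $b=\log_2N$ coordinates $j\ne i$ with $y_j\ne z_j^*$.

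For $y\in\mathcal A$ and $j\ne i$, the \emph{line} of $(y,j)$ is the set of cells that agree with $y$ outside coordinate $j$. Call $(y,j)$ \emph{blocked} if its line contains another point of $\mathcal A$. All pairs with $y_j\ne z_j^*$ are blocked, and there are at most $b|\mathcal A|$ of them. The blocked pairs with $y_j=z_j^*$ inject into these, by moving to another point of $\mathcal A$ on the line. So at most $2b|\mathcal A|$ pairs are blocked, and at least half of the points of $\mathcal A$ have at most $4b$ blocked directions. Since $4b+1\le4L$, the unblocked directions of each such point satisfy $\sum_j\nu_j\ge\sigma$.

If $(y,j)$ is unblocked, then $y_j=z_j^*$. The rest of its line lies outside $\mathcal A$ and has $Q_a$-mass
$$Q_a(y)\,\frac{\nu_j}{1-\nu_j}\ge\frac{\nu_j}{2N}.$$
A cell $y'\notin\mathcal A$ on such a line has at most $b+1\le L$ non-modal coordinates other than $i$. The direction $j$ is one of them, and $y'$ and $j$ determine $y$. So $y'$ is counted at most $L$ times, and
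$$\sum_{y\in\mathcal A}\big(P_a(y)-Q_a(y)\big)=\sum_{y'\notin\mathcal A}Q_a(y')\ge\frac1L\cdot\frac{|\mathcal A|}2\cdot\frac\sigma{2N}.$$
Some term on the left is therefore at least $\sigma/(4LN)$.
\end{proof}

\begin{lemma}[Cost of Sharing]\label{lem:share}
On a balanced stream, $z$ is good. If also $M\le24L$, then $\norm{w^\circ-w}\le\eps\norm\Delta/1000$.
\end{lemma}
\begin{proof}
The inequality $\mu_i\le3\nu_i$ is immediate if $N\le h$ or $\nu_i\ge1/3$. Otherwise, by \eqref{eq:bal}, at most $h/3+4\sqrt{Lh}<h/2$ of the first $h$ symbols of column $i$ differ from its mode. So $z_i$ is the mode, and $z$ is good.

Now let $M\le24L$. If no column is shared, then $w^\circ=w$. Otherwise, let $i$ be a shared column, of rank $r>K$. By \eqref{eq:tau}, each of the $r$ columns $j$ of rank at most $r$ has $\mu_j\ge\mu_i/4$, and hence $\nu_j\ge\mu_i/12$. It follows that
$$\mu_i\le\frac{4M}r\le\frac18,\qquad \sigma\ge(r-4L)\frac{\mu_i}{12}\ge\frac{r\mu_i}{24}.$$
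Let $r_0$ be the smallest rank of a shared column. Lemma \ref{lem:rev} gives
$$\norm{w^\circ-w}^2=O\Big(\frac{L^4}{N^2}\sum_{r\ge r_0}\frac{\sigma^2}{r^2}\Big)=O\Big(\frac{L^4\sigma^2}{r_0N^2}\Big).$$
The column of rank $r_0$ has more than $B/r_0$ distinct symbols. Since $\sigma\le M\le24L$, Lemma \ref{lem:int} gives
$$\norm\Delta^2\ge\frac B{r_0}\cdot\frac{\sigma^2}{(48LN)^2}.$$
Thus $\norm{w^\circ-w}^2=O(L^6/B)\norm\Delta^2$, and a large enough $C_0$ finishes the proof.
\end{proof}

\begin{theorem}[Shared Counter Algorithm]\label{thm:main}
Algorithm \ref{alg} makes one pass and uses $O(kL^3+\eps^{-2}L^9)$ bits. If each column is an exchangeable sequence, its output lies in $(1\pm\eps)\norm\Delta^2$ with probability at least $1-\delta$. In particular, this holds for independent samples from any distribution on $[n]^k$, and for any multiset of tuples in uniformly random order.
\end{theorem}
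\begin{proof}
Space and rounding are handled in Section \ref{sec:impl}. By Lemma \ref{lem:bal}, we may fix a balanced stream at a cost of $\delta/4$. Let $\gamma=\eps/(1000N^2)$, and note that $2^{-4L}\le\gamma$.

If $M>24L$, then $Q^\circ=0$, and $\norm Q\le e^{-4L}\le\gamma$ by Lemma \ref{lem:stab}(a). If $M\le24L$, then $\norm{Q_{>W}}\le2^{-W}\le\gamma$ by Lemma \ref{lem:stab}(b). In this case Lemmas \ref{lem:share} and \ref{lem:stab}(c), with $\norm\Delta\le\sqrt2$, also give $\norm{Q^\circ-Q}\le\eps\norm\Delta/100$. Rounding adds at most $\gamma$ to this bound. In both cases $\Gamma=\norm{P-Q^\circ_{\le W}}$ satisfies
\begin{equation}\label{eq:final}
\big|\Gamma-\norm\Delta\big|\le\eps\norm\Delta/100+2\gamma.
\end{equation}

We have $\Gamma^2=\norm{(P-Q^\circ)_{\le W}}^2+\norm{P_{>W}}^2$. The reference $z$ and the tensor $Q^\circ$ depend on the stream alone, and not on the sketches. By Lemma \ref{lem:var}, Chebyshev's inequality and the median trick, $\Upsilon_1$ estimates the first summand within a factor $1\pm\eps/4$, except with probability $\delta/4$. The same holds for $\Upsilon_2$ and the second summand \cite{AMS}, provided no fingerprints collide. Collisions cost a further $\delta/4$. So with probability at least $1-\delta$ overall, $\Upsilon_1+\Upsilon_2\in(1\pm\eps/4)\Gamma^2$.

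If $\Delta=0$, this sum is at most $5\gamma^2<1/(64N^4)$, and the output is $0$. Otherwise Lemma \ref{lem:gap} and \eqref{eq:final} give $\Gamma\in(1\pm\eps/50)\norm\Delta$. The sum then lies in $(1\pm\eps)\norm\Delta^2$. It is at least $1/(32N^4)$, so it is returned.
\end{proof}

\begin{corollary}[Any Order]\label{cor:three}
On every stream, three passes and $O(kL+\eps^{-2}L^7)$ bits suffice for the same guarantee.
\end{corollary}
\begin{proof}
In the first pass, run the majority vote of Boyer and Moore \cite{BM} on each column. It returns a symbol $z_i$ of the column, which is the majority symbol if there is one. So either $\mu_i=\nu_i$ or $\nu_i\ge1/2$, and $z$ is good. The second pass finds every $c_i(N)$. In the third pass the coefficients $1/(N-c_i(N))$ are known, so we accumulate $H(w)$ directly, along with the sketches of $P$. No tables are needed, and the preceding proof applies with $w^\circ=w$.
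\end{proof}

\subsection{Implementation}\label{sec:impl}

\paragraph{Seeds.}
Polynomial hashing generates $\kappa$ and the $2G$ sign matrices of one copy from $O(L^3)$ bits. The fingerprint of $x$ is $\sum_ix_i\xi^i$, where $\xi$ is one random element of a prime field of size $2^{O(L)}$ larger than $\max\{n,4k\bar N^2/\delta\}$. With probability at least $1-\delta/4$, distinct rows have distinct fingerprints. The second moment sketch takes $O(\eps^{-2}L^2)$ bits.

\paragraph{Precision.}
Round the coefficients $\rho_i^I$, $1/N$, $1/(N-t)$ and $1/(N-c_i(N))$ to multiples of $2^{-CL}$, for a large constant $C$. All coefficients and counts are at most $N$ in absolute value, so $w^\circ$ moves by at most $\gamma/20$. This is included in $\eta$ when Lemma \ref{lem:stab}(c) is applied. Compute $\alpha$ in floating point with relative error at most $\gamma/20$. Since $\norm{Q^\circ}\le10$, the two roundings add at most $\gamma$ to the bound on $\norm{Q^\circ-Q}$.

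We use $\alpha$ only when $M\le24L$. Then at most $48L$ of its factors are below $1/2$, so $\alpha\ge N^{-48L}4^{-M}$, and its rounded value has $O(L^2)$ bits. The rest is exact arithmetic. We run \eqref{eq:chain} modulo $\xi^{W+1}$, one copy at a time, on $O(L^3)$ numbers of $O(L^3)$ bits each.

\paragraph{Space.}
\begin{itemize}
\item The stored rows take $O(kL^2)$ bits. So do the counts, the ranks, the live $\rho_i^I$, and the values of $\lambda_i$ at the start of the current dyadic interval of each length.
\item The tables have at most $k(h+1)+\sum_{r\le k}B/r=O(kL+BL)$ lines of $O(L^2)$ bits. This is $O(kL^3+\eps^{-2}L^9)$ bits. The tables are kept once and serve all copies.
\item Each copy has $K+O(L)$ sketches $H(\cdot)$, each of $O(L^4)$ numbers with $O(L)$ bits. It also has the $(W+1)m$ entries of the vectors $S_j(NP)$, which are integers of absolute value at most $Nm^G$. This is $O(L^6)$ bits per copy, and $O(\eps^{-2}L^7)$ bits in all.
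\end{itemize}
These bounds hold on every stream. The update time and the final computation are polynomial in $k$, $1/\eps$ and $L$.

\section{Optimality and Comparison}

\subsection{Lower Bound}

In the Gap-Hamming problem, Alice has $x\in\{0,1\}^d$ and Bob has $y\in\{0,1\}^d$. They must distinguish Hamming distance at most $d/2-\sqrt d$ from distance greater than $d/2+\sqrt d$. Any answer is accepted in between. Chakrabarti and Regev \cite[Theorems 2.6 and 2.7]{CR} prove that $\Omega(d)$ bits of communication are needed, with any number of rounds, in both of these settings:
\begin{enumerate}
\item[(G1)] the protocol errs with probability at most $1/3$ on each input;
\item[(G2)] the protocol errs with probability at most $c_0$ on uniform independent inputs, where $c_0>0$ is an absolute constant.
\end{enumerate}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $\eps_0,\delta_0,C>0$ such that the following holds for all $k\ge2$ and $\eps\le\eps_0$. Suppose a $q$-pass algorithm outputs a value in $(1\pm\eps)\norm\Delta^2$ with probability at least $1-\delta_0$ on $N$ independent samples, for every distribution on $[n]^k$ and all $n,N\le(k/\eps)^C$. Then it uses $\Omega((k+\eps^{-2})/q)$ bits.
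\end{theorem}
\begin{proof}
Let $S$ be the space used. Constant columns do not change $\norm\Delta$, so we may use fewer than $k$ columns and pad.

\medskip\noindent\textbf{The term $k$.}
We may assume that $k$ is large. Let $d=\lfloor k/(2\cdot10^6)\rfloor$ and $b=10^6d$. The players repeat each input bit $10^6$ times, obtaining $x,y\in\{0,1\}^b$. Their distance $\omega$ satisfies $g:=|\omega-b/2|\ge1000\sqrt b$. We first show how Alice can estimate $|\omega-\theta|$ for any $\theta\in[0,b]$ of her choice.

Put $N=b^{12}$ and $\beta=\theta/\binom b2$. Consider the following mixture on $\{0,1\}^{2b}$. It produces $(y,0)$ with probability $1/N$, each $(x,e_j)$ with probability $\sqrt{\beta/N}$, and $(x,0)$ otherwise. Condition on the first component being drawn exactly once. This event has probability at least $1/e$, so the algorithm now fails with probability at most $e\delta_0$. Bob supplies that row at a public random position, and Alice generates the other rows. They simulate the algorithm with $O(qS)$ bits of communication.

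Relabel the symbols so that $x=0$, and take $z=0$. Write $e_J$ for the basis tensor of the cell with ones in $J$, and let $Y$ be the support of $y$. The number of ones in each of the last $b$ columns is binomial with mean $\sqrt{\beta N}\le\sqrt N$. By Chebyshev's inequality and a union bound, with probability at least $0.99$ all these columns satisfy $|\sqrt N\mu_j-\sqrt\beta|\le10b^{-5/2}$. The first $b$ columns have $\mu_i\le1/N$.

Expand $Q=\bigotimes_i(e_0+\mu_i(e_1-e_0))$ by degree in the $\mu_i$. The terms of degree at least three have total $\ell_1$ norm $O(M^3)=O(b^3N^{-3/2})$. The terms of degree at most one equal $P$, except for the contribution of Bob's row. Moreover $N\mu_i\mu_j$ is $\beta+O(b^{-5/2})$ if $i,j>b$, and $O(b^{-6})$ otherwise. So, up to a tensor of norm $O(1)$,
$$N\Delta=e_Y+(\omega-1)e_\emptyset-\sum_{i\in Y}e_{\{i\}}-\beta\sum_{b<i<j}\big(e_{\{i,j\}}-e_{\{i\}}-e_{\{j\}}+e_\emptyset\big).$$
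This differs from $(\omega-\theta)e_\emptyset$ by a tensor of norm at most
$$2+\sqrt\omega+\beta\tbinom b2^{1/2}+\beta(b-1)\sqrt b\le3\sqrt b+O(1).$$
Hence $a(\theta)=N\sqrt\Upsilon$ is within $\eps|\omega-\theta|+5\sqrt b$ of $|\omega-\theta|$.

Take $\eps_0\le1/200$. A first run gives $a_1=a(b/2)\in(1\pm0.01)g$. A second run, with fresh randomness, gives $a_2=a(\min\{b,\ b/2+a_1\})$. If $\omega>b/2$, then $a_2\le0.02g$. Otherwise $a_2\ge1.9g$. So comparing $a_2$ with $a_1$ solves Gap-Hamming. The error is at most $2(e\delta_0+0.01)\le1/3$ for $\delta_0\le1/20$, and (G1) gives $qS=\Omega(k)$.

\medskip\noindent\textbf{The term $\eps^{-2}$.}
This part adapts the familiar reduction to frequency moments; see \cite{CR}. Let $d=\lfloor(\delta_0/(100\eps))^2\rfloor$ and $N=20d$. The samples are pairs $(a,a)$, where $a$ is uniform on $[10d]\times\{0,1\}$ and so consists of an index and a bit. Public coins draw all $N$ samples. Alice takes the first half and Bob takes the second.

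An index occurs exactly once in each half with probability at least $e^{-2}>0.13$. By the bounded differences inequality, at least $d$ indices do so with probability $1-o(1)$. In that event, the players overwrite the bits of the first $d$ such indices by their inputs. For uniform inputs, the stream still consists of independent uniform samples.

Let $F_r$ be the sum of the $r$th powers of the symbol counts. Then $F_2$ is a publicly known number minus twice the Hamming distance of the inputs. Also
$$N^2\norm\Delta^2=F_2-2F_3/N+F_2^2/N^2.$$
Since $\E F_3\le5N$, we have $F_2\le F_3\le5N/\delta_0$ with probability at least $1-\delta_0$. If the algorithm also succeeds, and $\eps_0$ is small enough, then
$$|N^2\Upsilon-F_2|\le100\eps d/\delta_0+70/\delta_0^2<2\sqrt d.$$
This determines the distance with error less than $\sqrt d$. The protocol fails with probability at most $2\delta_0+o(1)\le c_0$, for suitable $\delta_0$ and $\eps_0$. Now (G2) gives $qS=\Omega(\eps^{-2})$.
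\end{proof}

An algorithm for random order, or for every order, also works on independent samples. The hard instances have $L=O(\log(k/\eps))$. So Theorem \ref{thm:main} and Corollary \ref{cor:three} are both optimal up to a power of $L$.

\subsection{Comparison with Earlier Sketches}

\begin{table}[H]
\centering
\begin{tabular}{lllll}
\toprule
Method & Variables & Order & Passes & Space\\
\midrule
Counter matrix \cite{GZ} & $2$ & any & 1 & $\tilde O(\eps^{-4})$\\
Sketching of sketches \cite{IM} & $2$ & any & 1 & $\tilde O(\eps^{-2})$\\
Products of signs \cite{BCLMO} & $k$ & any & 1 & $\tilde O(2^{O(k)}\eps^{-2})$\\
Recursive sketch \cite{AKK,LWY} & $k$ & any & 1 & $\tilde O(k^2\eps^{-2})$\\
\midrule
Theorem \ref{thm:main} & $k$ & samples or random & 1 & $\tilde O(k+\eps^{-2})$\\
Corollary \ref{cor:three} & $k$ & any & 3 & $\tilde O(k+\eps^{-2})$\\
Theorem \ref{thm:lower} & $k$ & samples & $O(1)$ & $\Omega(k+\eps^{-2})$\\
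\bottomrule
\end{tabular}
\caption{Earlier bounds are in counters, and the new bounds are in bits.}
\end{table}

For example, when $\eps=k^{-1/2}$ and $n,\bar N,1/\delta$ are polynomial in $k$, the space falls from $\tilde O(k^3)$ to $\tilde O(k)$. Up to logarithmic factors, this is the size of a single sample.

\section{Conclusion}

On a stream of samples of $k$ variables, the space complexity of the $\ell_2$ difference is $k+\eps^{-2}$, up to logarithmic factors. The columns can share counters because their normalizing factors can be corrected on later rows. The error that remains is small compared with the distance that integer counts already force between $P$ and $Q$. We have not optimized the powers of $L$, and their correct values remain open.

\section*{Appendix}

We prove Lemma \ref{lem:var}. For vectors $u_a$ in a Euclidean space and independent uniform signs $s_a$,
\begin{equation}\label{eq:kh}
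\E\Big\lVert\sum_as_au_a\Big\rVert^4=\Big(\sum_a\norm{u_a}^2\Big)^2+2\sum_{a\ne b}\langle u_a,u_b\rangle^2\le3\Big(\sum_a\norm{u_a}^2\Big)^2.
\end{equation}

The map $m^{-G/2}T$ first tensors its input with $e_1$ and then applies $G$ independent stages. Stage $g$ receives a tensor $u=\sum_{a\in[m],\,b\in U}e_a\otimes e_b\otimes u_{ab}$, where $u_{ab}$ lies in the product of the remaining factors. Its output has squared norm
$$\frac1m\sum_{r=1}^mY_r,\qquad Y_r=\Big\lVert\sum_{a,b}(A_g)_{ra}(A'_g)_{rb}\,u_{ab}\Big\rVert^2.$$
Each monomial in the first two moments of this quantity involves at most four entries of either matrix. We may therefore compute as if all entries were independent. Then the $Y_r$ are independent with mean $\norm u^2$. Apply \eqref{eq:kh} to the signs from $A_g$, and then, in the direct sum over $a$, to the signs from $A'_g$. This gives $\E Y_r^2\le9\norm u^4$.

So each stage preserves the expected squared norm, and multiplies the expected fourth power of the norm by at most $1+8/m$. Since $(1+8/m)^G\le e$, every fixed $u\in(\R^U)^{\otimes G}$ satisfies
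$$\E\big[m^{-G}\norm{Tu}^2\big]=\norm u^2,\qquad \E\big[m^{-2G}\norm{Tu}^4\big]\le e\norm u^4.$$

Now condition on $\kappa$ and put $\Psi=\sum_{j\le W}\norm{\Phi_jy}^2/\pi_j$. The last display and Minkowski's inequality give
$$\E[Z(y)\mid\kappa]=\Psi,\qquad \E[Z(y)^2\mid\kappa]\le e\Psi^2.$$
Distinct colourful cells are sent to distinct basis tensors, so $\norm{\Phi_jy}^2$ is the sum of $y(x)^2$ over the colourful cells of weight $j$. A cell of weight $j\le W$ is colourful with probability exactly $\pi_j$, and $\pi_j\ge1-W^2/(2G)\ge1/2$. Hence $\E\Psi=\norm{y_{\le W}}^2$, and always $\Psi\le2\norm{y_{\le W}}^2$. The lemma follows because $4e<11$.\qed

\end{document}
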